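# Convergence and Divergence of Smoothed Low Rank and Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix can be split into low-rank and sparse parts by replacing the rank and the ℓ₀-norm with bounded smooth functions and letting the smoothing vanish. We ask whether this solves the original problem for typical data, and show that it often does not. For generic data with an arbitrary noise support, we give nearly matching conditions for convergence and failure. For a random support and the usual weight $1/\sqrt n$, we find the complete phase diagram. Smoothing tolerates at most $\sqrt n/2$ corrupted entries per row, whereas the unsmoothed problem tolerates up to $\sqrt n$. On a quarter of the region where the unsmoothed problem recovers the true components, all smoothed minimizers escape to infinity. We also treat a constant fraction of corrupted entries. For fractions up to $1/4$, we determine the border rigidity of the data asymptotically at every rank.**

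***Index Terms*—Border rigidity, low rank recovery, phase transition, robust PCA, smoothed ℓ₀-norm.**

## I. Introduction

In background modeling and face image restoration, the data are commonly described by
$$Y=L_o+E_o\in\mathbb R^{n\times n},$$
where $L_o$ has rank $r_o<n$ and the noise $E_o$ has $k$ non-zero entries. The ideal way to separate them is
$$\mathcal P_0:\quad \min_{L+E=Y}\ C(L,E)=\operatorname{rank}(L)+\lambda\|E\|_0 .$$
Zarmehi, Amini, and Marvasti [1] smooth both terms. They minimize
$$G_\delta(L,E)=\sum_i\big(1-f(\sigma_i(L)/\delta)\big)+\lambda\sum_{i,l}\big(1-f(E_{il}/\delta)\big)$$
subject to $L+E=Y$, with $f$ a bump function such as a Gaussian, and let $\delta\to0$. Their convergence analysis concerns global minimizers. It assumes that the solutions of $\mathcal P_0$ remain bounded when the constraint is relaxed to $\|L+E-Y\|_F\le\epsilon$.

This looks like a technical assumption that excludes only exceptional matrices. We therefore ask: *for typical data, does double smoothing have the same recovery threshold as $\mathcal P_0$?*

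### A. Approach

The answer is no. In $\mathcal P_0$, one extra unit of rank can absorb the noise of a row *or* a column. After smoothing, it can absorb the noise of a row *and* a column, provided that their common entry tends to infinity. Our main task is to show that this construction is essentially optimal. To this end, we pass to the limit of a diverging sequence in a Grassmannian and count the parameters that this limit must contain.

For example, take the weight $\lambda=1/\sqrt n$ of the algorithm in [1]. Let $r_o\approx\rho n$, and corrupt each entry independently with probability $a/\sqrt n$. For generic values, we prove the following.

| Range | Solution of $\mathcal P_0$ | Smoothed minimizers as $\delta\to0$ |
|---|---|---|
| $a<\min(1/2,\,1-\rho)$ | $(L_o,E_o)$, unique | converge to $(L_o,E_o)$ |
| $1/2<a<1-\rho$ | $(L_o,E_o)$, unique | escape to infinity |
| $a>1-\rho$ | not $(L_o,E_o)$ | stay away from $(L_o,E_o)$ |

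### B. Related Works

Convex relaxations recover $(L_o,E_o)$ under incoherence conditions [2], [3]. When only one term is present, smoothing is known to be consistent: see [4] for sparse vectors and [5] for low-rank matrices, under conditions on the measurements. Exact continuous surrogates for constrained formulations are constructed in [6], [7].

The least number of entries that must be changed to reach a given rank is Valiant's rigidity [8]. Kumar *et al.* [9] observed that it is not lower semicontinuous. Its closure, the border rigidity, was studied through equations and degrees in [10].

The closest work is that of Tanner, Thompson, and Vary [11]. They construct matrices for which robust PCA is ill-posed and observe diverging iterates, without claiming that this behavior is generic. Identity (1) below adapts the construction of [9], [11], and parameter counting for rigidity goes back to [8]. To our knowledge, the matching lower bound, the sharp thresholds, and the divergence on random data are new.

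### C. Outline

Section II fixes the setting, and Section III identifies the limit of the smoothed problem. Section IV proves the lower bounds and treats arbitrary supports. Section V derives the phase transitions, and Section VI concludes.

## II. Preliminaries

### A. Notations

Let $\Omega$ be the support of $E_o$. We denote by $\Delta_r$ and $\Delta_c$ the largest numbers of positions of $\Omega$ in a row and in a column. The *overlap* of two distinct columns is the number of rows in which both meet $\Omega$. Let $\kappa(t)$ be the least number of positions of $\Omega$ left after deleting $t$ rows and $t$ columns. Thus $\kappa(t)\ge k-t(\Delta_r+\Delta_c)$. The optimal value of $\mathcal P_0$ is $v$, and the cost of the true pair is $v_o=r_o+\lambda k$.

For finite lists of numbers $x,y$, let $H(x\mid y)$ be the transcendence degree of $\mathbb Q(x,y)$ over $\mathbb Q(y)$. A subspace stands for the entries of its reduced echelon basis. We use three standard facts:

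- $H(x,y)=H(y)+H(x\mid y)$.
- Further conditioning does not increase $H$.
- $H(x\mid y)\le d$ if $x$ lies in a $d$-dimensional variety defined over $\mathbb Q(y)$. In particular, a $g$-dimensional subspace of a known $q$-dimensional space has $H\le g(q-g)$.

**Assumption 1.** We have $L_o=AB^T$ with $A,B\in\mathbb R^{n\times r_o}$. The entries of $A$ and $B$ and the non-zero entries of $E_o$ are algebraically independent over $\mathbb Q$.

We assume this throughout. It holds almost surely whenever these entries have a joint density.

### B. The Smoothed Problem

We allow any continuous $f:\mathbb R\to[0,1]$ with $f(0)=1$ and $f(x)\to0$ as $|x|\to\infty$. This covers all families of [1], as well as the capped ℓ₁ penalty. Since the infimum of $G_\delta$ need not be attained, we also admit near-minimizers.

**Definition 1.** A *minimizing sequence* consists of $\delta_\nu\to0$ and pairs with $L_\nu+E_\nu=Y$ and $G_{\delta_\nu}(L_\nu,E_\nu)-\inf G_{\delta_\nu}\to0$. We say that smoothing

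- *recovers* if every minimizing sequence converges to $(L_o,E_o)$;
- *misses* if none has $(L_o,E_o)$ as an accumulation point;
- *diverges* if every minimizing sequence has $\|L_\nu\|_F\to\infty$.

**Definition 2.** An *approximate decomposition of type $(r,S)$*, where $0\le r\le n$, is a sequence with $\operatorname{rank}L_\nu\le r$, $\operatorname{supp}E_\nu\subseteq S$, and $L_\nu+E_\nu\to Y$. Its cost is $r+\lambda|S|$. The *border rigidity* $\underline R(r)$ is the least possible $|S|$ for a given $r$, and $v_*$ is the least possible cost.

Exact decompositions are constant sequences, so $v_*\le v\le v_o$.

## III. The Limit of the Smoothed Problem

### A. Main Idea

Partition $E_o$ into blocks $F_{11},F_{12},F_{21},F_{22}$, with $F_{11}$ of size $s\times s$. Put $T_\nu=F_{11}+\nu I$. As $\nu\to\infty$,
$$\begin{bmatrix}T_\nu&F_{12}\\F_{21}&F_{21}T_\nu^{-1}F_{12}\end{bmatrix}+\begin{bmatrix}-\nu I&0\\0&F_{22}\end{bmatrix}\longrightarrow E_o. \tag{1}$$
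The first matrix has rank $s$. Adding $L_o$ to it and choosing the best $s$ rows and columns gives
$$\underline R(r_o+s)\le\kappa(s)+s. \tag{2}$$
We also have Valiant's bound
$$\underline R(r)\le(n-r)^2, \tag{3}$$
which comes from an exact decomposition. Indeed, if $\operatorname{rank}Y>r$, we can cancel the Schur complement of an invertible $r\times r$ submatrix.

### B. Reduction to Border Rigidity

**Lemma 1.** *We have $\inf G_\delta\to v_*$ as $\delta\to0$. In any minimizing sequence, set to zero the singular values of $L_\nu$ and the entries of $E_\nu$ of magnitude below $\sqrt{\delta_\nu}$. The resulting pairs satisfy $C(\hat L_\nu,\hat E_\nu)=v_*$ for all large $\nu$. Moreover:*

1. *Smoothing misses if $v_*<v_o$, and diverges if $v_*<v$.*
2. *Smoothing recovers if every approximate decomposition of cost at most $v_o$ has a subsequence converging to $(L_o,E_o)$.*

*Proof.* Take an approximate decomposition $(L'_\nu,E'_\nu)$ of type $(r,S)$ and cost $v_*$. The entries of $Y-L'_\nu$ outside $S$ tend to zero. For fixed $\delta$, this gives $G_\delta(L'_\nu,Y-L'_\nu)\le v_*+o(1)$. Hence $\inf G_\delta\le v_*$.

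In a minimizing sequence, thresholding moves the pair by $o(1)$. Each surviving value $x$ has $f(x/\delta_\nu)=o(1)$, uniformly in $x$. Therefore
$$C(\hat L_\nu,\hat E_\nu)\le G_{\delta_\nu}(L_\nu,E_\nu)+o(1)\le v_*+o(1).$$
There are finitely many types, and a type occurring infinitely often costs at least $v_*$. This proves the first two assertions.

Since $C$ is lower semicontinuous, every accumulation point is feasible for $\mathcal P_0$ and has cost at most $v_*$. This gives item 1. For item 2, every subsequence of the thresholded pairs has a further subsequence of constant type, to which the hypothesis applies. ∎

## IV. Convergence Analysis

We first show that ranks below $r_o$ are as expensive as they are for an unstructured matrix. The argument is the classical one showing that secant varieties grow until they fill their span.

**Lemma 2.** *If $r<r_o$, then $\underline R(r)=(n-r)^2$.*

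*Proof.* Suppose that type $(r,S)$ occurs. Let $Z_i$ be the Zariski closure of the set of complex matrices $L+E$ with $\operatorname{rank}L\le i$ and $\operatorname{supp}E\subseteq S$. It is defined over $\mathbb Q$, and $Y\in Z_r$.

By Assumption 1, the equations of $Z_r$ vanish at $AB^T+E_o$ identically in the parameters. Thus $Z_r$ contains every matrix of rank at most $r+1$. It is invariant under adding matrices supported in $S$, so $Z_{r+1}=Z_r$.

It follows that $Z_r$ is invariant under adding rank-one matrices, and is therefore the whole space. Since $\dim Z_r\le n^2-(n-r)^2+|S|$, we obtain $|S|\ge(n-r)^2$. ∎

The next lemma is the central estimate. Define
$$b(m,j)=\begin{cases}j(m-j/4),&0\le j\le2m,\\ m^2,&j\ge2m.\end{cases}$$

**Lemma 3.** *For every approximate decomposition of type $(r,S)$ with $r\ge r_o$, there are integers $0\le s\le r-r_o$ and $s\le t\le n$ such that*
$$|S|\ge\kappa(t)+b(m,j),\qquad m=n-r_o-s,\quad j=t-s. \tag{4}$$
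*If $t=0$, a subsequence converges to $(L_o,E_o)$. For an exact decomposition $(L,E)$, we have $t=\operatorname{rank}(E_o-E)$ and also*
$$|S|\ge k-H(E_o\mid E)+b(m,j). \tag{5}$$

*Proof. Step 1: passing to the limit.* Along a subsequence, the row spaces of $[I,\ E_\nu]$ converge to an $n$-dimensional subspace $\Gamma\subset\mathbb R^{2n}$. Let $[P,\ Q]$ be its reduced echelon basis. There are invertible matrices $P_\nu$ with
$$[P_\nu,\ P_\nu E_\nu]\to[P,\ Q].$$
The point $\Gamma$ lies in the Zariski closure of the image of $\mathbb C^S$ in the Grassmannian. This variety is defined over $\mathbb Q$, so
$$H(\Gamma)\le|S|. \tag{6}$$

Put $D=PE_o-Q$ and $t=\operatorname{rank}D$. Note that $[P,\ D]$ has rank $n$. Since
$$P_\nu L_\nu\to PY-Q=D+PAB^T,$$
the matrix on the right has rank $r'\le\min(r,\,t+r_o)$. Set $s=\max(r'-r_o,0)$.

If $t=0$, then $[P,\ Q]=P[I,\ E_o]$. In this case $P$ is invertible and $E_\nu\to E_o$. For an exact decomposition, $[P,\ Q]=[I,\ E]$.

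*Step 2: the sparse component.* We claim that
$$H(E_o\mid\Gamma)\le k-\kappa(t). \tag{7}$$
Work over $\mathbb F=\mathbb Q(\Gamma,E_o)$. Let the rows of $Z$ and the columns of $X$ be bases of the left and right kernels of $D$. Since $[P,\ D]$ has rank $n$, the matrix $ZP$ has rank $n-t$. Choose sets $I,J$ of size $n-t$ such that the columns $I$ of $ZP$ and the rows $J$ of $X$ form invertible matrices.

Let $\mathbb K$ be generated by $\Gamma$ and the entries of $E_o$ outside $I\times J$. Let $\partial$ be a derivation of $\mathbb F$ that vanishes on $\mathbb K$. Differentiating $DX=0$ and multiplying by $Z$ gives
$$ZP(\partial E_o)X=0.$$
As $\partial E_o$ is supported in $I\times J$, it is zero. Hence $\partial=0$, and $\mathbb F$ is algebraic over $\mathbb K$. At most $k-\kappa(t)$ non-zero entries of $E_o$ lie outside $I\times J$, which proves (7).

*Step 3: the low-rank component.* We claim that
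$$H(A,B\mid\Gamma,E_o)\le2nr_o-b(m,j). \tag{8}$$
Choose an $m$-dimensional subspace $\mathcal X\subseteq\ker(D+PAB^T)$. Put
$$\mathcal X_0=\mathcal X\cap\ker B^T,\qquad h=m-\dim\mathcal X_0,\qquad q=\operatorname{rank}P.$$
The space $\mathcal X_0$ lies in $\ker D$, whose dimension is $n-t=m+r_o-j$. The space $\mathcal X$ lies in $\{x:Dx\in\operatorname{im}P\}$, whose dimension is $q$ because $[P,\ D]$ is onto. Conditioning everywhere on $(\Gamma,E_o)$, we get
$$\begin{aligned}
H(\mathcal X_0)&\le(m-h)(r_o-j+h),\\
H(\mathcal X\mid\mathcal X_0)&\le h(q-m),\\
H(B\mid\mathcal X_0)&\le nr_o-r_o(m-h),\\
H(A\mid\mathcal X,B)&\le nr_o-qh.
\end{aligned}$$
The last line holds because the equations $PA(B^Tx)=-Dx$, for $x\in\mathcal X$, prescribe $PA$ on an $h$-dimensional space.

The four bounds add up to $2nr_o-(mj-hj+h^2)$. The minimum of $mj-hj+h^2$ over $0\le h\le m$ is $b(m,j)$. This proves (8).

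*Step 4: adding up.* By Assumption 1,
$$2nr_o+k\le H(\Gamma)+H(E_o\mid\Gamma)+H(A,B\mid\Gamma,E_o).$$
Now (6)–(8) give (4). For an exact decomposition, (6) and (8) give (5). ∎

To prove divergence, we must show that exact decompositions cannot imitate (1). The following auxiliary bound does so. It counts parameters after adjoining kernel vectors, in the spirit of the link between determinantal varieties and orthogonal representations in [12].

**Lemma 4.** *Let $M$ be a square matrix whose support has at most $\Delta$ positions in each row and column, and overlaps at most $\Lambda$, where $\Lambda\ge1$. Put*
$$e=\Delta+\Lambda+\lceil\sqrt{\Delta\Lambda}\,\rceil. \tag{9}$$
*Then $H(M\mid E)\le e\cdot\operatorname{rank}(M-E)$ for every matrix $E$.*

*Proof.* Let $M$ have size $n$, and put $t=\operatorname{rank}(M-E)$ and $\gamma=e-\Delta$. Condition everywhere on $E$. Choose an $n\times e$ matrix $X$ whose columns are generic vectors of $\ker(M-E)$, so that $H(X\mid M)=e(n-t)$. Denote its rows by $x_1,\dots,x_n$, and put
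$$\epsilon_l=e-H(x_l\mid x_{<l})\ge0.$$

Let $N_i$ be the support of row $i$ of $M$, and let $W_{il}=\operatorname{span}\{x_u:u\in N_i,\ u<l\}$. Call a position $(i,l)$ of the support *dependent* if $x_l\in W_{il}$. Let $N$ be the number of dependent positions. The linear equations $MX=EX$ give $H(M\mid X)\le N$. Hence
$$H(M)+e(n-t)\le en-\sum_l\epsilon_l+N.$$
It remains to prove that $N\le\sum_l\epsilon_l$.

For a column $l$ containing dependent positions, let $K_l$ be the intersection of their spaces $W_{il}$, and put $g_l=\dim K_l$. This space is determined by $x_{<l}$ and contains $x_l$. Thus $\epsilon_l\ge e-g_l$. For $u<l$, define
$$w_{lu}=H(x_u\mid x_{<u})-H(x_u\mid x_{<u},K_l)\ge0.$$
The chain rule gives
$$\sum_{u<l}w_{lu}\le H(K_l)\le g_l(e-g_l)\le g_l\epsilon_l.$$

Call a dependent position $(i,l)$ *bad* if $\sum_{u\in N_i,\,u<l}w_{lu}>\gamma g_l$, and *good* otherwise. For fixed $l$, each $u$ occurs in at most $\Lambda$ of these sums. So column $l$ has at most $\Lambda\epsilon_l/\gamma$ bad positions, and none if $g_l=0$.

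Now suppose that row $i$ has $d_i\ge1$ good positions. Choose one of them, $(i,l)$, for which $g=g_l$ is largest. Let $T$ consist of the $u<l$ in $N_i$ for which $(i,u)$ is not dependent. Then $\eta=|T|\le\Delta-d_i$, and $(x_u)_{u\in T}$ is a basis of $W_{il}\supseteq K_l$. Specifying first this space and then its basis gives
$$\sum_{u\in T}(e-\epsilon_u-w_{lu})\le H\big((x_u)_{u\in T}\mid K_l\big)\le(\eta-g)(e-\eta)+\eta^2.$$
Since $(i,l)$ is good, it follows that
$$\sum_{u\in T}\epsilon_u\ge g(e-\eta)-\gamma g\ge gd_i.$$
Each good position of row $i$ lies in a column $u\notin T$ with $\epsilon_u\ge e-g$. Therefore $\sum_{u\in N_i}\epsilon_u\ge ed_i$.

Summing over the rows and adding the bad positions, we obtain
$$N\le\Big(\frac\Delta e+\frac\Lambda\gamma\Big)\sum_l\epsilon_l.$$
The factor in parentheses is at most one, because $\gamma(\gamma-\Lambda)\ge\Delta\Lambda$. ∎

From now on, $e$ denotes the quantity (9) for $\Omega$. It is close to $\max(\Delta_r,\Delta_c)$ when the overlaps are comparatively small.

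**Theorem 1.** *For every support $\Omega$ and every $\lambda>0$, the following hold.*

1. *If $\lambda(\Delta_r+\Delta_c-2)>1$, smoothing misses.*
2. *If $\lambda(\Delta_r+\Delta_c)<1$ and $v_o\le n-1/\lambda$, smoothing recovers.*
3. *If $\lambda e<1$ and $v_o\le n-1/\lambda$, then $(L_o,E_o)$ is the unique solution of $\mathcal P_0$. If the hypothesis of item 1 also holds, smoothing diverges.*

*Proof.* We have $\kappa(1)\le k-\Delta_r-\Delta_c+1$. Hence (2) gives $v_*\le v_o+1-\lambda(\Delta_r+\Delta_c-2)$, and item 1 follows from Lemma 1.

For item 2, consider an approximate decomposition of cost at most $v_o\le n-1/\lambda$. For every real $x$, we have $n-x+\lambda x^2\ge n-1/(4\lambda)$. Thus Lemma 2 excludes $r<r_o$, and (4) excludes $j\ge2m$.

Put $u=m-j/4$, so that $u>m/2$. By (4), the cost is at least $n-m+\lambda ju$.

- If $\lambda u<1/4$, then $m<1/\lambda$, and the cost exceeds $n-1/\lambda$.
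- If $1/4\le\lambda u<1$, the cost is at least $n-u>n-1/\lambda$.

Both cases are impossible, so $\lambda u\ge1$. Now (4) gives
$$r+\lambda|S|\ge r_o+s+j+\lambda\kappa(t)\ge v_o+t\big(1-\lambda(\Delta_r+\Delta_c)\big).$$
Hence $t=0$, and Lemmas 1 and 3 prove item 2.

For an exact decomposition, the same argument with (5) and Lemma 4 bounds the cost below by $v_o+t(1-\lambda e)$. This forces $E=E_o$. Under the hypothesis of item 1, we then have $v_*<v_o=v$, and Lemma 1 gives divergence. ∎

**Remark 1.** The pair $(Y,0)$ costs at most $n$, so recovery requires $v_o\le n$. For $\lambda=1/\sqrt n$, Theorem 1 therefore decides recovery for every support, except within a window of width $2$ in $\Delta_r+\Delta_c$ or of width $\sqrt n$ in $v_o$.

## V. Phase Transitions for Random Noise

### A. The Model

Let each position belong to $\Omega$ independently with probability $p$. We allow two regimes: either $p\in(0,1)$ is fixed, or $p\to0$ with $np/\log n\to\infty$. Let
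$$r_o/n\to\rho\in[0,1),\qquad \lambda=\frac a{np},\qquad c=\lim\lambda n\in(0,\infty],\qquad \bar p=\lim p,$$
where $a>0$ is fixed. The limit $\delta\to0$ is always taken for fixed $n$. Define
$$\phi(x)=\min_{0\le\sigma\le1}\{\sigma+x(1-\sigma)^2\}=\begin{cases}x,&x\le1/2,\\1-\dfrac1{4x},&x\ge1/2,\end{cases}$$
with $\phi(\infty)=1$. Then
$$\min_r\{r+\lambda(n-r)^2\}=n\phi(c)+o(n). \tag{10}$$

**Lemma 5.** *With probability tending to one, the following hold with uniform error terms.*

1. *We have $\Delta_r,\Delta_c=(1+o(1))np$ and $e\le(1+p+\sqrt p+o(1))np$.*
2. *For all $t$, $\kappa(t)=p(n-t)^2+o(pn^2)$.*
3. *If $p$ is fixed, then in every $n'\times n'$ submatrix we can discard the positions in $o(n)$ rows and columns so that the remaining support has $\Delta\le pn'+o(n)$ and $\Lambda\le p^2n'+o(n)$.*

*Proof.* Fix $\varepsilon>0$. By Bernstein's inequality, a row count, column count, or overlap deviates from its mean by $\varepsilon np$ with probability at most $2\exp(-c_\varepsilon np)$, where $c_\varepsilon>0$. The count in a submatrix deviates by $\varepsilon pn^2$ with probability at most $2\exp(-c_\varepsilon pn^2)$. Union bounds over $O(n^2)$ and $4^n$ choices give items 1 and 2.

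For item 3, fix a submatrix and $\ell=\lceil\sqrt n\rceil$ disjoint pairs of its columns. By Hoeffding's inequality, all their overlaps exceed $p^2n'+\varepsilon n$ with probability at most $\exp(-2\varepsilon^2n\ell)$. There are at most $4^nn^{2\ell}$ choices. So, with probability tending to one, every maximal family of disjoint offending pairs has fewer than $\ell$ members, and we discard their columns. Single rows and columns are treated in the same way. Finally, let $\varepsilon\to0$ slowly. ∎

In the proofs below, we fix any sequence of supports with these properties. In particular, $v_o/n\to\rho+a$.

### B. The Recovery Threshold

**Theorem 2.** *Put $a^*=\min\{1/2,\ \phi(c)-\rho\}$. With probability tending to one:*

1. *If $a>a^*$, smoothing misses.*
2. *If $a<a^*$ and $\rho+2\bar p<1$, smoothing recovers.*

*If $c\ge3/2$ or $\bar p\le1/4$, the condition $\rho+2\bar p<1$ follows from $a<a^*$. In these cases, $a^*$ is the exact threshold.*

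*Proof.* If $a>1/2$, apply item 1 of Theorem 1. If $\rho+a>\phi(c)$, then (3) and (10) give $v_*<v_o$. This proves item 1.

When $p\to0$, we have $1/\lambda=o(n)$, and item 2 follows from Theorem 1. So let $p$ be fixed, and hence $a=cp$. Consider an approximate decomposition of cost at most $v_o$. By Lemma 2, (4), and (10), it has $r\ge r_o$ and $j<2m$. By (4), its cost minus $v_o$ is at least
$$s+\lambda\big(\kappa(t)-k+j(m-j/4)\big). \tag{11}$$

Suppose that $t\ge1$ occurs for infinitely many $n$. Pass to a subsequence on which $(s/n,j/n)$ tends to a point $(x,y)$ of the triangle
$$x\ge0,\qquad y\ge0,\qquad x+y/2\le1-\rho.$$

If $(x,y)=(0,0)$, we use $\kappa(t)\ge k-t(\Delta_r+\Delta_c)$. Then (11) is at least
$$s\big(1-2a-o(1)\big)+j\big(c(1-\rho-2p)-o(1)\big).$$
This is positive because $s+j=t\ge1$, a contradiction.

Otherwise, (11) divided by $n$ tends to
$$F(x,y)=x+c\big[p(1-x-y)^2-p+y(1-\rho-x)-y^2/4\big].$$
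This quadratic vanishes at the origin. Its linear part is $(1-2a)x+c(1-\rho-2p)y$, which has positive coefficients. At a point $z=(x,y)$ of the side $x+y/2=1-\rho$,
$$F(z)\ge x+c(1-\rho-x)^2-a\ge\phi(c)-\rho-a>0.$$
For such $z$, the function $u\mapsto F(uz)/u$ is affine and positive at both ends of $[0,1]$. Thus $F>0$ on the whole triangle except at the origin, again a contradiction. Hence $t=0$ for all large $n$, and smoothing recovers by Lemmas 1 and 3.

The last assertion is clear if $\bar p=0$. For fixed $p\le1/4$, the inequality $a<\phi(c)-\rho\le c(1-\rho)^2$ gives $2p\le\sqrt p<1-\rho$. For $c\ge3/2$, we have $a(2-c)\le1/4$, so
$$1-\rho>a+\frac1{4c}\ge\frac{2a}c=2p.\qquad ∎$$

### C. The Divergent Phase

**Theorem 3.** *Let $\bar p\le1/4$. With probability tending to one, uniformly for $r_o\le r\le n$,*
$$\underline R(r)=\min\big\{(n-r)^2,\ p(n-r+r_o)^2\big\}+o(pn^2), \tag{12}$$
*and*
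$$\lim_{\delta\to0}\inf G_\delta=n\min\{\phi(c),\ \rho+\phi(a)\}+o(n). \tag{13}$$
*If moreover $a>1/2$ and $4a\rho<1-\bar p$, smoothing diverges. In this case, the thresholded matrices $\hat L_\nu$ of Lemma 1 eventually have rank*
$$\Big(\rho+1-\frac1{2a}+o(1)\Big)n.$$

*Proof.* The upper bound in (12) follows from (2) and (3). For the lower bound, note that
$$j\mapsto p(n-s-j)^2+j(m-j/4)$$
is concave, because $p\le1/4$. It equals $p(n-s)^2$ at $j=0$ and is at least $m^2$ at $j=2m$. Put $\theta=\min\{j/(2m),1\}$, with $\theta=1$ if $m=0$. Then (4) gives
$$|S|\ge(1-\theta)\,p(n-s)^2+\theta m^2-o(pn^2). \tag{14}$$
Since $s\le r-r_o$, this proves (12).

Minimizing over $r$ and using Lemmas 1 and 2 gives (13). Here the restriction $\sigma\le1-\rho$ is harmless, since $\rho+\sigma+a(1-\sigma)^2>1\ge\phi(c)$ beyond it.

Now assume $a>1/2$ and $4a\rho<1-\bar p$. These conditions imply $\rho+\phi(a)<\phi(c)$. Consider an approximate decomposition of cost $v_*$. It has $r\ge r_o$ by Lemma 2. With $\sigma=s/n$, inequality (14) gives
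$$\rho+\phi(a)\ge\frac{r-r_o-s}n+(1-\theta)\big[\rho+\sigma+a(1-\sigma)^2\big]+\theta\phi(c)-o(1).$$
Therefore $\theta\to0$, $r-r_o-s=o(n)$, and $\sigma\to\sigma_*=1-1/(2a)\in(0,1)$. This proves the assertion on the rank. It also shows that
$$t/n\to\sigma_*,\qquad |S|=p(n-t)^2+o(pn^2). \tag{15}$$

By Lemma 1, it remains to show that no exact decomposition $(L,E)$ satisfies (15). If $p\to0$, then (5) and Lemmas 4 and 5 give $|S|\ge pn(n-t)-o(pn^2)$, which contradicts (15).

If $p$ is fixed, put
$$t'=\lfloor\min\{t,(n-t)/4\}\rfloor,\qquad n'=n-t+t'.$$
Then $t'$ is of order $n$, and $t'\le n'/5$. Choose an invertible submatrix of $E_o-E$ of size $t-t'$. Its Schur complement has size $n'$ and rank $t'$.

Apply item 3 of Lemma 5 to the complementary block, and let $M$ be the part of $E_o$ on the retained positions. The Schur complement has the form $M-E'$, where $E'$ is a rational function of $E$ and the other entries of $E_o$. Hence
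$$H(E_o\mid E)\le k-\|M\|_0+H(M\mid E').$$
We have $\|M\|_0\ge pn'^2-o(n^2)$ and $1+p+\sqrt p\le7/4$. Thus (5) and Lemma 4 yield
$$|S|\ge pn'^2-\tfrac74pn't'-o(n^2)=p(n-t)^2+pt'\Big(\frac{n'}4-t'\Big)-o(n^2).$$
The middle term is positive and of order $n^2$, which contradicts (15). Hence $v_*<v$. ∎

### D. Comparison with the Unsmoothed Problem

**Corollary 1.** *Suppose that either*

1. *$p\to0$ and $1/2<a<1-\rho$, or*
2. *$p\le1/4$ is fixed and $1/2<a<\min\{4/7,\ 1-\rho-1/c\}$.*

*Then, with probability tending to one, $(L_o,E_o)$ is the unique solution of $\mathcal P_0$, and smoothing diverges for every admissible $f$.*

*Proof.* By Lemma 5, the hypotheses of items 1 and 3 of Theorem 1 hold. ∎

When $p\to0$, item 3 of Theorem 1 shows that $\mathcal P_0$ succeeds throughout the triangle $\rho+a<1$. It fails for $\rho+a>1$, since $(Y,0)$ is then cheaper. Together with Theorem 2 and Corollary 1, this proves the table in Section I. The part of the triangle with $a>1/2$ is one quarter of its area.

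**Remark 2.** These results also locate the boundedness assumption of [1]. For small $\epsilon$, the relaxed problem has value $v_*$. Its solution set is therefore unbounded whenever $v_*<v$. In the recovery regions of Theorems 1 and 2, it is bounded for small $\epsilon$, since otherwise some approximate decomposition of cost $v_*$ would escape to infinity.

**Remark 3.** Like the analysis in [1], our theorems concern global minimizers. A local iteration can behave differently. The tables of [1] have $k\ge0.05n^2$ and $n\ge500$, so $v_o>n$ for $\lambda=1/\sqrt n$. The pairs recovered there are thus not solutions of $\mathcal P_0$, and global minimization cannot explain those recoveries.

## VI. Conclusion

Smoothing the rank and the ℓ₀-norm together computes border rigidity in place of rigidity, and the two differ on typical data. For random noise, this imposes the additional recovery condition $\lambda np<1/2$. Beyond it lies a region where the original problem has the correct unique solution while all smoothed minimizers diverge.

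We obtained the exact threshold whenever $\lim\lambda n\ge3/2$ or the noise density is at most $1/4$. Two questions remain open: whether the condition $\rho+2\bar p<1$ can be removed from Theorem 2 in the remaining cases, and whether (12) holds for densities above $1/4$.
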